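# Individually fair $k$-center when the number of outliers is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the individually fair $k$-center with outliers (IF$k$CO) of Han, Xu, Xu and Yang, at most $q$ of $n$ vertices are discarded. Each remaining vertex compares its distance to the centers with its distance to its $\lceil (n-q)/k\rceil$-th nearest neighbor. Fairness ratio 2 is always attainable when $q$ is given, but centers selected for one value of $q$ can be arbitrarily unfair for another. We ask whether one set of centers can be fair for all $q$ at once. We give a single ranking of the vertices whose first $k$ entries have ratio at most 9 for every $k$ and every $q$. We then determine the price of not knowing $q$ when slightly more centers are allowed. Ratio 3 is attainable for all $q$ with $(1+\varepsilon)k+O_\varepsilon(\log\log n)$ centers, whereas every ratio below 3 can require $(2-o(1))k$ centers. Ratio 2 is recovered with $3.2k+O(\log\log n)$ centers.

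**Keywords:** $k$-center · Individual fairness · Outliers · Universal solutions

## 1 Introduction

A few remote points can dominate the cost of a clustering, and the standard remedy is to discard a prescribed number of outliers [4]. This number is seldom known when the centers are built.

Jung et al. [8] introduced a notion of individual fairness in which every vertex expects a center among its $\lceil n/k\rceil$ nearest neighbors. They showed that this expectation can always be met within a factor 2. Han et al. [6] added an outlier budget $q$ and obtained the IF$k$CO. They proved that ratio 2 remains attainable for each given $q$. Maity et al. [9] later studied individually fair clustering with outliers under other objectives, again with the budget as part of the input.

In the IF$k$CO, however, a larger budget means both fewer served vertices and smaller radii, so the demands of different budgets are incomparable. Example 1 of [6] shows that a natural algorithm which ignores $q$ can be arbitrarily bad. **Must every algorithm that ignores $q$ be bad?** To our knowledge this question has not been studied.

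For the ordinary $k$-center with outliers the answer is yes, even when $k=1$. Take a very close pair and, far away, a triple at mutual distance 1. Serving two vertices well requires a center in the pair, and serving three requires one in the triple. We show that for the IF$k$CO the answer is no.

- **Contribution 1.** The budgets $0$ and $q$ can be handled together by $k$ centers with ratio 3. Any smaller ratio can require $(2-o(1))k$ centers (Theorems 1 and 2).
- **Contribution 2.** One ranking, computed without knowing $k$ or $q$, has ratio 9 for all $k$ and $q$. It uses no extra center and no extra outlier (Theorem 3).
- **Contribution 3.** The optimal ratio 3 is attained for all budgets simultaneously by $(1+\varepsilon)k+O_\varepsilon(\log\log n)$ centers, with no extra outlier (Theorem 4).
- **Contribution 4.** With $3.2k+O(\log\log n)$ centers, the ratio 2 of [6] is attained for all budgets simultaneously (Theorem 5).

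The closest earlier results concern clustering with non-uniform radii. Applied to the uniform fractional solution, the chance-coverage algorithm of Harris et al. [7] has ratio 9 but meets each budget only in expectation. The colorful priority supplier algorithm of Chekuri and Song [5] handles $c$ prescribed budgets with ratio 17 and $k+2c-1$ centers. Rankings that are good for every $k$ are known for the $k$-median [11] and for proportional committee elections [1].

Several of our tools are borrowed. Theorem 1 follows the treatment of two radius classes by Bajpai et al. [2]. The descent through shrinking balls in Theorem 3 is in the spirit of Mettu and Plaxton [11], and a factor 9 arises from geometrically decreasing radii in [2, 7] as well. Theorem 4 adapts the iterative randomized rounding of Byrka et al. [3]. Its main additional ingredient, Lemma 3, uses the fact that the same vertices both define the radii and ask to be served. It lets us control all budgets with an additive term of only $\log\log n$.

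Section 2 describes the problem, treats two budgets and gives the lower bound. Section 3 presents the algorithms for all budgets. Section 4 discusses what remains open.

## 2 Preliminaries

### 2.1 Problem descriptions

Let $(V,d)$ be a metric space with $n\ge4$ vertices. For a *level* $m\in\{1,\dots,n\}$, let $B_m(v)$ consist of the $m$ vertices nearest to $v$. The vertex $v$ comes first, and other ties are broken in a fixed way. Let $r_m(v)$ be the largest distance from $v$ to a vertex of $B_m(v)$. The radius $NR_q(v)$ of [6] is $r_{\lceil (n-q)/k\rceil}(v)$.

A set $S\subseteq V$ *$\beta$-serves* $v$ at level $m$ if $d(v,S)\le\beta r_m(v)$, where $d(v,\emptyset)=\infty$. It then also does so at every higher level.

We call $S$ *$\beta$-fair for $(k,q)$* if it $\beta$-serves at least $n-q$ vertices at level $\lceil (n-q)/k\rceil$. When $|S|\le k$, this says exactly that $S$ is the center set of a feasible IF$k$CO solution with fairness ratio at most $\beta$. We call $S$ *$\beta$-universal for $k$* if it is $\beta$-fair for $(k,q)$ for all $0\le q<n$. If $S$ has more than $k$ centers, the radii are still those defined by $k$.

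We use the following known result.

**Fact 1** ([6]; [8] for $q=0$). *Given $k$ and $q$, a set of at most $k$ centers that is 2-fair for $(k,q)$ can be found in polynomial time.*

**Observation 1.** *If $S$ $\beta$-serves at least $\min\{n,km\}$ vertices at every level $m$, then $S$ is $\beta$-universal for $k$.*

This holds because $k\lceil (n-q)/k\rceil\ge n-q$.

For $0<\eta\le1$, let $L_\eta$ be the set of levels of the form $\lceil(1+\eta)^i\rceil$ with $i\ge0$ an integer. It has $O(\eta^{-1}\log n)$ elements.

**Observation 2.** *Suppose that $S$ $\beta$-serves all vertices at some level $M$, and at least $(1+\eta)k\ell$ vertices at every level $\ell\in L_\eta$ with $\ell<M$. Then $S$ is $\beta$-universal for $k$.*

*Proof.* All vertices are served at the levels $m\ge M$. For $m<M$ there is $\ell\in L_\eta$ with $m/(1+\eta)\le\ell\le m$, so at least $km$ vertices are served. Apply Observation 1. ∎

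### 2.2 An attempt with two budgets

A first requirement is that the outliers should not be abandoned. That is, a solution for budget $q$ should also be fair for budget $0$.

**Theorem 1.** *Given $k$ and $q$, one can find in polynomial time at most $k$ centers that are 3-fair for both $(k,0)$ and $(k,q)$.*

*Proof.* Let $m=\lceil (n-q)/k\rceil$ and $M=\lceil n/k\rceil$. If $m=M$, apply Fact 1 with budget $0$. Otherwise $km<n\le kM$.

For $\ell\in\{m,M\}$, scan the vertices in nondecreasing order of $r_\ell$, and add $B_\ell(v)$ to a family $\mathcal B_\ell$ whenever it is disjoint from the sets already there. Assign each $v$ to a set $B_\ell(u)\in\mathcal B_\ell$ that meets $B_\ell(v)$ and has $r_\ell(u)\le r_\ell(v)$. Any center in this set 3-serves $v$ at level $\ell$.

Let $w_B$ be the number of vertices assigned to $B\in\mathcal B_m$. Maximize $\sum_{B\in\mathcal B_m}w_B\,y(B)$ over $y\in\mathbb R^V_{\ge0}$ subject to
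$$y(V)\le k,\qquad y(B)\ge1\quad(B\in\mathcal B_M),\qquad y(B)\le1\quad(B\in\mathcal B_m).$$
The vector $y\equiv k/n$ is feasible and has value $km$. The constraint sets form two laminar families, so the matrix is totally unimodular [12]. The support of an integral optimum serves all vertices at level $M$ and at least $km$ vertices at level $m$. ∎

This argument does not extend to three budgets, since total unimodularity is lost. The following example shows that already for two budgets the increase from 2 to 3 is unavoidable.

**Example 1.** Fix integers $k\ge2$ and $b\ge3$, and put
$$p=b^2,\qquad \Lambda=\binom pb,\qquad a=k\Lambda+1,\qquad g=\Big\lfloor \frac{k(p-b)}{p+1}\Big\rfloor .$$
Note that $k\ge g\ge\lfloor 3k/5\rfloor\ge k/3$.

The instance consists of $g$ blocks. Each block has $p$ *sites* of $a$ *heavy* vertices each. It also has one *light* vertex $v_I$ for every set $I$ of $b$ of its sites. The distance between distinct vertices is

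- $1/3$ within a site;
- $1$ between $v_I$ and a heavy vertex of the same block whose site is not in $I$;
- $2$ between different sites of a block, and between light vertices of a block;
- $3$ in all other cases.

Vertices of one site have equal distances to all other vertices. After the sites are contracted, all distances lie in $\{1,2,3\}$, and the ends of a path of two unit edges are at distance at most 2. Hence $d$ is a metric.

Let $\beta<3$, and let $S$ be $\beta$-fair for both $(k,0)$ and $(k,n-ka)$. The second budget is nonnegative because $gp\ge k$. Let $H$ be the number of heavy centers in $S$.

The budget $n-ka$ corresponds to level $a$. At this level a heavy vertex has radius $1/3$, so only a center in its own site can serve it. Therefore $ka\le Ha+g\Lambda<(H+1)a$, which gives $H\ge k$.

For budget $0$, we have $n\le g(p+1)a\le k(p-b)a$, so every light vertex has radius at most 1. Suppose that a block has no light center and at most $b$ heavy centers. Choose $I$ to contain the sites of these centers. Then $d(v_I,S)=3$, and $v_I$ is not served. Hence every block has a light center or at least $b+1$ heavy centers, and
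$$|S|\ \ge\ H+g-\frac H{b+1}\ \ge\ g+\frac{kb}{b+1}.$$

For $b=3$ the right side is at least $k/3+3k/4>k$. In general $g\ge(1-2/b)k-1$, so it is at least $(2-3/b)k-1$. We obtain the following result.

**Theorem 2.** *For every $k\ge2$ there is an instance in which no $k$ centers are $\beta$-universal for any $\beta<3$. For every $\varepsilon>0$ and $k\ge2$ there is an instance with $n=O_\varepsilon(k^2)$ in which every $\beta$-universal set with $\beta<3$ has at least $(2-\varepsilon)k-1$ centers. Both statements use only the budget $0$ and one other budget.*

## 3 Algorithms for all budgets

We first give a basic algorithm that needs neither $k$ nor $q$. We then give a refined algorithm that matches the ratio of Theorem 2.

### 3.1 A basic algorithm

Making an unserved vertex a center is unsafe, because it may serve almost nobody at lower levels. Algorithm 1 therefore moves the prospective center toward denser places, one level at a time.

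> **Algorithm 1: A universal ranking.**
>
> **Input:** A metric space $(V,d)$.
> **Output:** A ranking of $V$.
>
> **Step 1.** Let $R$ be the empty list.
>
> **Step 2.** For each stage $m=n,n-1,\dots,1$, while some vertex $v$ has $d(v,R)>9r_m(v)$, perform the following *descent*.
> - Set $u:=v$.
> - For $\ell=m,m-1,\dots,1$:
>   - while some $w$ has $B_\ell(w)\cap B_\ell(u)\ne\emptyset$ and $r_\ell(w)<r_\ell(u)/2$, set $u:=w$;
>   - record $u_\ell:=u$.
> - Append $s:=u_1$ to $R$, and set $P_\ell(s):=B_\ell(u_\ell)$ for all $\ell\le m$.
>
> **Step 3.** Append the remaining vertices in any order and output $R$.

**Observation 3.** *If a descent is at vertex $u$ at level $\ell$, and later at vertex $u'$ at level $\ell'$, then $d(u,u')+3r_{\ell'}(u')\le3r_\ell(u)$.*

*Proof.* Lowering the level does not increase the radius. A move from $u$ to $w$ at level $\ell$ has length at most $r_\ell(u)+r_\ell(w)\le3(r_\ell(u)-r_\ell(w))$. Sum these inequalities along the descent. ∎

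**Lemma 1.** *If $B_\ell(w)$ meets $P_\ell(s)$, then $d(w,s)\le9r_\ell(w)$. In particular, $s$ 9-serves every vertex of $P_\ell(s)$ at level $\ell$.*

*Proof.* The descent stopped at $u_\ell$ at level $\ell$, so $r_\ell(u_\ell)\le2r_\ell(w)$. By Observation 3, $d(u_\ell,s)\le3r_\ell(u_\ell)$. Thus
$$d(w,s)\le r_\ell(w)+4r_\ell(u_\ell)\le9r_\ell(w).\qquad∎$$

**Lemma 2.** *Suppose that $s$ is appended in stage $m$ and $s'$ was appended earlier. Then $P_\ell(s)\cap P_\ell(s')=\emptyset$ for every $\ell\le m$.*

*Proof.* Let $v$ and $u_\ell$ belong to the descent that produces $s$. We have $d(v,s')>9r_m(v)$. Observation 3 gives $r_\ell(u_\ell)\le r_m(v)$ and
$$d(u_\ell,s')>9r_m(v)-3\big(r_m(v)-r_\ell(u_\ell)\big)\ge9r_\ell(u_\ell).$$
By Lemma 1, $B_\ell(u_\ell)$ does not meet $P_\ell(s')$. ∎

Since $P_1(s)=\{s\}$, no vertex is appended twice, and there are at most $n$ descents. Each makes fewer than $n$ moves per level, so the running time is polynomial.

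Fix $k$ and $m$, and let $R_m$ be the list at the end of stage $m$. It 9-serves all vertices at level $m$. If $|R_m|\le k$, so do the first $k$ vertices of the ranking. Otherwise each of the first $k$ vertices $s$ has a set $P_m(s)$. By Lemmas 1 and 2, these sets are disjoint and served, and together they contain $km$ vertices. Observation 1 now implies the following.

**Theorem 3.** *Algorithm 1 runs in polynomial time. For every $k\le n$, the first $k$ vertices of its output are 9-universal for $k$.*

The optimal ratio is at least $1/2$ [6], so this one ranking is an 18-approximation for all IF$k$CO instances on $(V,d)$.

### 3.2 A refined algorithm

To reach ratio 3, we round the fractional solution that opens all vertices equally. Meeting all budgets at once requires concentration. The obstacle is that one vertex may lie in $B_\ell(v)$ for far more than $\ell$ vertices $v$.

Such vertices, however, are close to one another, and those with smaller radii can serve those with larger radii. The next lemma uses this to spread the demand.

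**Lemma 3.** *Let $\ell$ be a level and let $1/\eta\ge2$ be an integer. There are weights $a(v,u)\in[0,1]$, for $u,v\in V$, with the following properties.*

1. *For every $v$, $(1-\eta)\ell\le\sum_ua(v,u)\le\ell$, and $a(v,u)>0$ implies $d(v,u)\le2r_\ell(v)$.*
2. *For every $u$, $\sum_va(v,u)\le2\ell/\eta$.*
3. *Every vertex $v$ is labeled direct or indirect. If $v$ is direct, $a(v,\cdot)$ is the indicator of a subset of $B_\ell(v)$. If $v$ is indirect, then $\sum_ua(v,u)=(1-\eta)\ell$ and $a(v,u)\le\eta$ for all $u$.*

*Proof.* Put $D=\ell/\eta$. For each $w$, arrange the vertices $v$ with $w\in B_\ell(v)$ in a queue $Q_w$, in nondecreasing order of $r_\ell(v)$. Call $w\in B_\ell(v)$ *crowded for $v$* if at least $D$ vertices precede $v$ in $Q_w$.

If at most $\eta\ell$ vertices are crowded for $v$, call $v$ direct. Let $a(v,\cdot)$ be the indicator of the remaining vertices of $B_\ell(v)$.

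Otherwise call $v$ indirect. Choose a crowded $w$ uniformly, and then choose uniformly one of the $D$ vertices immediately preceding $v$ in $Q_w$. Let $a(v,u)$ be $(1-\eta)\ell$ times the probability that the chosen vertex is $u$. This probability is at most $1/D$, so $a(v,u)\le\eta$. If it is positive, then $d(v,u)\le r_\ell(v)+r_\ell(u)\le2r_\ell(v)$. This proves properties 1 and 3.

For property 2, fix $u$. Direct vertices contribute at most $D$, since only the first $D$ members of $Q_u$ can contribute. Next, $u$ lies in exactly $\ell$ queues. In each of them, it is among the $D$ immediate predecessors of at most $D$ vertices. Each such pair of a queue and an indirect vertex contributes at most $\ell\cdot\frac1{\eta\ell}\cdot\frac1D$. Indirect vertices therefore contribute at most $\ell/\eta$ in total. ∎

These weights appear only in the analysis. As in [3], Algorithm 2 lets a piece of fractional mass be removed when a center opens within its nearest unit of mass. A center that would remove too much is sampled more often and removes less.

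> **Algorithm 2: A 3-universal set.**
>
> **Input:** $(V,d)$, an integer $k\le n$, and $\varepsilon\in(0,1]$.
> **Output:** A set $S\subseteq V$.
>
> **Step 1.** Set
> $$\eta:=\frac1{\lceil15/\varepsilon\rceil},\quad K:=\Big\lceil\max\big\{(1+5\eta)k,\ 16\eta^{-6}\ln(4|L_\eta|+4)\big\}\Big\rceil,\quad T:=\lceil(1+\eta)^2K\rceil .$$
> Place $K$ tokens on every vertex. Let $W$ be the set of tokens, and set $S:=\emptyset$.
>
> **Step 2.** Perform $T$ rounds. A round is idle if $|W|<n$. Otherwise:
> - For each $g\in W$, let $N(g)$ be the $n$ tokens of $W$ nearest to $g$, with ties broken arbitrarily.
> - For each $f\in W$, set $I(f):=\{g\in W:f\in N(g)\}$ and $c_f:=\max\{1,\eta|I(f)|/n\}$.
> - Choose $f\in W$ with probability $c_f/C$, where $C:=\sum_{h\in W}c_h$. Add its vertex to $S$.
> - Remove from $W$ a uniformly random subset of $I(f)$ of size $\min\{|I(f)|,n/\eta\}$.
>
> **Step 3.** Output $S$.

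Let $M=\lceil n/K\rceil$, and note that $T\le2K$. We call a run *complete* if it ends with $|W|<n$.

**Observation 4.** *In a non-idle round, $C\le(1+\eta)|W|$. Moreover, for $f\in N(g)$, the probability that $f$ is chosen and $g$ is removed equals $1/C$.*

*Proof.* The first claim follows from $\sum_f|I(f)|=n|W|$. For the second, once $f$ is chosen, each token of $I(f)$ is removed with probability $1/c_f$. ∎

We use the Azuma–Hoeffding inequality [10] in the following form. Suppose that $X_1,\dots,X_T$ take values in an interval of length $c$, and each has conditional mean at least $\mu$ given the past. Then, for $z>0$,
$$\Pr\Big[\sum_tX_t\le T\mu-z\Big]\le\exp\Big(-\frac{2z^2}{Tc^2}\Big).\tag{1}$$

**Lemma 4.** *A run is complete with probability at least $1-e^{-\eta^4K}$. After a complete run, $S$ 3-serves all vertices at level $M$.*

*Proof.* Let $Z_t$ be the number of tokens removed in round $t$, divided by $n$. Put $Z_t=1$ in an idle round. Then $0\le Z_t\le1/\eta$. By Observation 4, the conditional mean of $Z_t$ in a non-idle round is $|W|/C\ge1/(1+\eta)$.

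An incomplete run has no idle round, so it satisfies $\sum_tZ_t\le K\le T/(1+\eta)-\eta K$. By (1), this has probability at most $e^{-\eta^4K}$.

Now fix a complete run and a vertex $v$. Initially $B_M(v)$ carries $KM\ge n$ tokens, so some of them are eventually removed. Consider the first round in which one of them, say $g$, is removed. At the start of this round all of them are present and lie within distance $2r_M(v)$ of $g$. Hence the chosen token $f\in N(g)$ also lies within $2r_M(v)$ of $g$, and therefore within $3r_M(v)$ of $v$. ∎

**Lemma 5.** *Let $\ell<M$. The probability that the run is complete and $S$ 3-serves fewer than $(1-3\eta)K\ell$ vertices at level $\ell$ is at most $e^{-\eta^6K/16}$.*

*Proof.* Take the weights of Lemma 3. For a token $g$, write $a(v,g)$ for the weight at the vertex of $g$. At any time, let $U$ be the set of vertices not yet 3-served at level $\ell$, and define
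$$p_v=\frac1n\sum_{g\in W}a(v,g),\qquad \Phi=|V\setminus U|+\sum_{v\in U}p_v .$$
Since $K\ell<n$, we always have $p_v\le1$, and $p_v\le1-\eta$ if $v$ is indirect. Initially $\Phi\ge(1-\eta)K\ell$.

Consider a non-idle round, with $U$ and $p_v$ taken at its start, and let $f$ be the chosen token. Call a token *far from $v$* if its distance from $v$ exceeds $3r_\ell(v)$. For $v\in U$ define
$$G_v=\begin{cases}a(v,f)(1-p_v)/c_f&\text{if $v$ is direct,}\\ a(v,f)/c_f&\text{if $v$ is indirect,}\end{cases}$$
$$H_v=\begin{cases}\frac1n\sum_{g\text{ removed}}a(v,g)&\text{if $f$ is far from $v$,}\\ 0&\text{otherwise.}\end{cases}$$

If $f$ is far from $v$, then $G_v=0$ and the contribution of $v$ to $\Phi$ falls by $H_v$. Otherwise $v$ becomes served, and its contribution rises by $1-p_v\ge G_v$. For indirect $v$, this inequality uses $a(v,f)\le\eta\le1-p_v$. Thus the change in $\Phi$ is at least
$$X=\sum_{v\in U}(G_v-H_v).$$

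We claim that $\mathbb E[G_v]\ge\mathbb E[H_v]$, conditionally on the earlier rounds. Let $\phi_v(g)$ be the number of tokens of $N(g)$ that are far from $v$. By Observation 4,
$$C\,\mathbb E[H_v]=\frac1n\sum_{g\in W}a(v,g)\,\phi_v(g).\tag{2}$$

If $v$ is indirect, then $C\,\mathbb E[G_v]=np_v$. The claim follows from (2) and $\phi_v(g)\le n$.

If $v$ is direct, then $C\,\mathbb E[G_v]=np_v(1-p_v)$. Let $F$ be the set of tokens $g\in W$ with $a(v,g)=1$, so that $|F|=np_v$. Fix $g\in F$. Every token of $F$ lies within $2r_\ell(v)$ of $g$, while every token far from $v$ lies at a greater distance from $g$. So if $\phi_v(g)>0$, then $F\subseteq N(g)$. No token of $F$ is far from $v$, and hence $\phi_v(g)\le n(1-p_v)$ in all cases. The claim again follows from (2).

It remains to bound the size of $X$. At most $n/\eta$ tokens are removed in a round, so property 2 of Lemma 3 gives
$$0\le\sum_{v\in U}G_v\le\frac{2\ell}\eta,\qquad 0\le\sum_{v\in U}H_v\le\frac{2\ell}{\eta^2}.$$
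Put $X=0$ in idle rounds, and apply (1) with $\mu=0$, $c=4\ell/\eta^2$ and $z=\eta K\ell$. With probability at least $1-e^{-\eta^6K/16}$, the final value of $\Phi$ is at least $(1-2\eta)K\ell$.

At the end of a complete run, property 2 also gives
$$\sum_vp_v\le\frac{|W|}n\cdot\frac{2\ell}\eta\le\eta K\ell .$$
In that case $|V\setminus U|\ge(1-3\eta)K\ell$. ∎

By the choice of $K$, with probability at least $3/4$ the run is complete and the bad event of Lemma 5 occurs for no $\ell\in L_\eta$ below $M$. Since $\eta\le1/15$,
$$(1-3\eta)K\ge(1-3\eta)(1+5\eta)k\ge(1+\eta)k .$$
Lemma 4 and Observation 2 then show that $S$ is 3-universal for $k$.

For the size, we have $|S|\le T$ and $(1+\eta)^2(1+5\eta)\le1+8\eta\le1+\varepsilon$. Universality can be checked in polynomial time, so we may repeat the algorithm until it succeeds. This proves our main result.

**Theorem 4.** *For every metric space, every $k\le n$ and every $\varepsilon\in(0,1]$, there is a set that is 3-universal for $k$ and has at most*
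$$(1+\varepsilon)k+O\big(\varepsilon^{-6}\log(\varepsilon^{-1}\log n)\big)$$
*centers. It can be found in expected time polynomial in $n$ and $1/\varepsilon$.*

### 3.3 Recovering ratio 2

By Theorem 2, a ratio below 3 needs almost twice as many centers. Lemma 3 shows that a somewhat larger constant factor already restores ratio 2.

Let $\eta=1/200$. Let $\tilde k$ be the least multiple of 10 that is at least $\max\{k,C_0\ln(4|L_\eta|)\}$, where $C_0$ is a sufficiently large absolute constant. Apply Fact 1 with $3\tilde k/2$ centers and no outliers. The resulting centers 2-serve all vertices at level $M=\lceil2n/(3\tilde k)\rceil$. Add $K=17\tilde k/10$ independent uniformly random vertices $s_1,\dots,s_K$.

**Lemma 6.** *For every $\ell<M$, with probability $1-e^{-\Omega(\tilde k)}$ the random vertices 2-serve at least $(1+\eta)\tilde k\ell$ vertices at level $\ell$.*

*Proof.* Take the weights of Lemma 3, and let
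$$Y=\sum_{v\in V}\Big(1-\prod_{i=1}^K\big(1-a(v,s_i)\big)\Big).$$
Each term is at most 1 and vanishes unless $v$ is 2-served. So $Y$ is a lower bound on the number of 2-served vertices.

Put $x=\tilde k\ell/n<2/3$. By independence and property 1,
$$\mathbb E[Y]\ge n\big(1-e^{-(1-\eta)K\ell/n}\big)=n\big(1-e^{-1.6915x}\big)\ge1.01\,xn=1.01\,\tilde k\ell .$$
The last inequality holds at $x=0$ and at $x=2/3$, and hence between them by concavity.

By property 2, changing one $s_i$ changes $Y$ by at most $400\ell$. The bounded differences inequality [10] gives $\Pr[Y<1.005\,\tilde k\ell]\le e^{-\Omega(\tilde k)}$. ∎

A union bound over $L_\eta$ and Observation 2 give the following.

**Theorem 5.** *For every $k\le n$, a set that is 2-universal for $k$ and has at most $3.2k+O(\log\log n)$ centers can be found in expected polynomial time.*

## 4 Discussions

The outlier budget of the IF$k$CO need not be known when the centers are selected. Suppose that $k$ grows faster than $\log\log n$, and that $ck$ centers are allowed for a constant $1<c<2$. By Theorems 2 and 4, the best worst-case ratio that holds for all budgets at once is then exactly 3. For a known budget, ratio 2 is attainable with $k$ centers.

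Three questions remain open.

1. With exactly $k$ centers, we only place the best universal ratio between 3 and 9. The same gap remains for rankings.
2. The least constant $c$ for which $ck$ centers give ratio 2 lies between 2 and 3.2.
3. We do not know whether the additive $\log\log n$ terms are necessary.

## References

1. H. Aziz, P. Lederer, D. Peters, J. Peters, and A. Ritossa. Committee monotonicity and proportional representation for ranked preferences. arXiv:2406.19689.
2. T. Bajpai, D. Chakrabarty, C. Chekuri, and M. Negahbani. Revisiting priority $k$-center: Fairness and outliers. In *ICALP*, 2021. arXiv:2103.03337.
3. J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.
4. M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.
5. C. Chekuri and J. Song. Colorful priority $k$-supplier. arXiv:2406.14984, 2024.
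6. L. Han, D. Xu, Y. Xu, and P. Yang. Approximate the individually fair $k$-center with outliers. arXiv:2201.04849, 2022.
7. D. G. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh. Approximation algorithms for stochastic clustering. arXiv:1809.02271.
8. C. Jung, S. Kannan, and N. Lutz. Service in your neighborhood: Fairness in center location. In *FORC*, 2020.
9. B. Maity, S. Das, and A. Dasgupta. Linear programming based approximation to individually fair $k$-clustering with outliers, arXiv:2412.10923; and Local search-based individually fair clustering with outliers, arXiv:2510.06130.
10. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.
11. R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3):816–832, 2003.
12. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapter 41. Springer, 2003.
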